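\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\hfill$\diamond$}
\newcommand{\pf}{{\bf Proof: }}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Min-Max Decompositions and a Dichotomy for\\
Minimum Cost Matrix Partitions of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each symmetric matrix $M$ over $\{0,1,*\}$ defines a partition problem for graphs. These
problems include all graph homomorphism problems, but they also constrain the non-edges
of the input. For their list versions only a quasi-dichotomy is known in general: each is
NP-complete or solvable in time $n^{O(\log n)}$.

We prove a true dichotomy for the minimum cost versions, in which every vertex has a cost
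for every part. If the fixed symmetric matrix $M$ contains a certain forbidden structure,
the problem is NP-complete. Otherwise the $M$-partitions of any graph can be divided, in
polynomial time, into classes with Min-Max orderings, and the problem is polynomial. The
same structure decides whether the polytopes of list $M$-partitions have polynomial
extension complexity, and it yields a trichotomy for approximately counting list
$M$-partitions.
\end{abstract}

\section{Introduction}

Let $M$ be a symmetric matrix over $\{0,1,*\}$, indexed by a finite set $D$. An
{\em $M$-partition} of a simple graph $G$ is a mapping $f:V(G)\rightarrow D$ such that,
for distinct vertices $u,v$, we have $M_{f(u)f(v)}\neq 0$ if $u,v$ are adjacent, and
$M_{f(u)f(v)}\neq 1$ if they are not. Given lists $L(v)\subseteq D$, it is a {\em list
$M$-partition} if $f(v)\in L(v)$ for all $v$.

Matrix partitions were introduced by Feder, Hell, Klein, and Motwani \cite{fhkm}; see
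\cite{survey} for a survey. When $M$ has no $1$, they are the homomorphisms to a fixed
graph. Matrices with both $0$ and $1$ describe split partitions, homogeneous sets, clique
cutsets, skew partitions, and other decompositions from the theory of perfect graphs.
Every two vertices of the input are subject to a constraint, so the dichotomy theorems
for constraint satisfaction do not apply. Feder and Hell \cite{full} proved that each list
$M$-partition problem is NP-complete or solvable in time $n^{O(\log n)}$. As far as we
know, it is still open whether this bound can be made polynomial. Even matrices of order
four took considerable effort \cite{cameron,cygan}. True dichotomies for all $M$ are known
for exactly counting list $M$-partitions, by G\"obel, Goldberg, McQuillan, Richerby, and
Yamakami \cite{goebel}, and for sandwich problems, where the input may leave pairs of
vertices unconstrained \cite{sandwich}.

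We study the optimization problem. As in \cite{goebel}, we fix, along with $M$, a family
$\LL$ of subsets of $D$ which is closed under taking subsets. An {\em input} is a graph
$G$ with lists $L(v)\in\LL$. In the problem MinPART$(M,\LL)$ we are also given integer
costs $c_a(v)$, $a\in D$, $v\in V(G)$, and a bound, and we ask for a list $M$-partition
$f$ whose cost $\sum_v c_{f(v)}(v)$ is within the bound. In the principal case $\LL$
contains all subsets of $D$. The lists can then be omitted, since high costs have the
same effect.

Minimum cost homomorphism problems were classified for graphs by Gutin, Hell, Rafiey, and
Yeo \cite{ghry}, for digraphs by Hell and Rafiey \cite{hr}, and for relational structures
by Takhanov \cite{takh}; see also \cite{kz}. Hell and Rafiey trace the polynomial cases to
Min-Max orderings, which they characterize in terms of forbidden pairs of walks. The
problem for a digraph $H$ is equivalent to one of ours. Take three copies $a_1,a_2,a_3$ of
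each vertex $a$ of $H$, let $M$ be $*$ on the pairs $a_1a_2$ and $a_1a_3$ and on the pairs
$a_2b_3$ with $ab$ an arc, let it be $0$ elsewhere, and allow the lists that lie within
one copy of $V(H)$.

We prove that, for every symmetric $M$ and every such $\LL$, the problem MinPART$(M,\LL)$
is polynomial time solvable or NP-complete. This follows from a structural theorem. Unless
$(M,\LL)$ contains a forbidden structure, which we call an obstruction, the list
$M$-partitions of every input fall into polynomially many classes, each described by a
network with a Min-Max ordering. If there is an obstruction, some inputs need
exponentially many classes. We derive two further classifications. The polytopes of list
$M$-partitions have polynomial extension complexity if and only if there is no
obstruction. Counting list $M$-partitions is polynomial, or equivalent in approximation to
counting independent sets in bipartite graphs, or NP-hard to approximate. The last result
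extends the trichotomy of Galanis, Goldberg, and Jerrum \cite{ggj} from graph
homomorphisms to matrix partitions.

The algorithms of \cite{full,goebel} branch until no two lists meet both a $0$ and a $1$
of $M$, leaving an ordinary constraint satisfaction problem. Branching of this kind is
closely related to separating cliques from stable sets \cite{fhkm,blt}, where polynomially
many branches do not suffice \cite{goos}. We stop branching earlier, while the number of
branches is still polynomial. It turns out that, in the absence of an obstruction, every
surviving block of $M$ with both a $0$ and a $1$ has a row and a column of stars. We use
these to reroute any pair of walks that would prevent a Min-Max ordering, until it meets
no such block and hence is an obstruction.

Several tools come from earlier work. Our inversions are the symmetrically invertible
pairs of \cite{hr}, and the third walk which crosses them appears in the hardness proofs
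there. Our two branching rules develop the subcube decompositions of \cite{goebel} and the
sparse-dense partitions of \cite{fhkm}. The final ordering step, in Section \ref{order},
is in substance known from \cite{ccj,takh,kz,chen}; we include a direct proof of the form
we need.

\section{Min-Max Decompositions}

Throughout, $M$ and $\LL$ are fixed as above, $m=|D|$, and $n$ is the number of vertices
of the input. For $X,Y\subseteq D$, let $M[X,Y]$ be the submatrix with rows $X$ and
columns $Y$. It is {\em pure} if it does not contain both a $0$ and a $1$. A family of
sets is {\em purifying} if $M[X,Y]$ is pure for all its members $X,Y$, equal or not. We
put
$$\E=\{ab : M_{ab}\neq 0\}, \qquad \N=\{ab : M_{ab}\neq 1\}.$$
These symmetric relations constrain the edges and the non-edges respectively. Exchanging
$0$ and $1$ in $M$ exchanges $\E$ and $\N$.

A {\em network} consists of a set of vertices $v$ with lists $L(v)\subseteq D$, and of
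relations $R_{uv}\subseteq L(u)\times L(v)$ for all $u\neq v$, where $R_{vu}$ is the
converse of $R_{uv}$. A {\em solution} selects $f(v)\in L(v)$ so that always
$f(u)f(v)\in R_{uv}$. An input $(G,L)$ defines a network, with each $R_{uv}$ a restriction
of $\E$ or $\N$, whose solutions are the list $M$-partitions. A network is {\em arc
consistent} if its lists are non-empty and each element of each $L(u)$ has an
$R_{uv}$-neighbour for every $v\neq u$.

A {\em Min-Max ordering} of a network is a linear ordering of each list, such that if
$a<b$ in $L(u)$, $c<d$ in $L(v)$, and $ad,bc\in R_{uv}$, then $ac,bd\in R_{uv}$.
Equivalently, each $R_{uv}$ is closed under coordinatewise minimum and maximum. A {\em
Min-Max decomposition} of $(G,L)$ is a collection of networks on $V(G)$, each with a
Min-Max ordering, whose solution sets are disjoint and together form the set of list
$M$-partitions of $(G,L)$.

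Next we describe the forbidden structure. A {\em link} is a triple $(X,R,Y)$, where
$X,Y\subseteq D$ and $R$ is a binary relation. A {\em pattern} of length $k$ is a sequence
of links $(X_{i-1},R_i,X_i)$, $i=1,\dots,k$; it is {\em closed} if $X_k=X_0$. A {\em walk}
along it is a sequence $x_0,\dots,x_k$ with $x_i\in X_i$ and $x_{i-1}x_i\in R_i$. We call
$(a,b)\rightarrow_R(c,d)$ a {\em step} if $ac,bd\in R$ and at most one of $ad,bc$ is in
$R$. This forces $a\neq b$ and $c\neq d$. The step is {\em soft} if exactly one of $ad,bc$
is in $R$. A step remains a step if we reverse both pairs, or if we take it backwards
using the converse of $R$. Two walks $P=p_0,\dots,p_k$ and $Q=q_0,\dots,q_k$ along a
pattern {\em avoid each other} if every $(p_{i-1},q_{i-1})\rightarrow_{R_i}(p_i,q_i)$ is a
step.

An {\em inversion} is a closed pattern with a walk $P$ from some $a$ to some $b\neq a$,
and a walk $Q$ from $b$ to $a$, which avoid each other. It is {\em soft} if one of its
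steps is soft. It is {\em crossed} if the pattern has a third walk $W$, from $a$ to $a$ or
from $b$ to $b$; exchanging $P$ and $Q$, we always assume the former. A soft inversion is
crossed, since a soft step lets us change from one walk to the other. An {\em obstruction}
of $(M,\LL)$ is a crossed inversion in which each $R_i$ is $\E$ or $\N$, and the sets
$X_i$ form a purifying subfamily of $\LL$. The existence of an obstruction is decidable:
for each purifying family it is a reachability question on triples of elements.

\begin{theorem}\label{main}
Let $M$ be symmetric and let $\LL$ be closed under subsets. If $(M,\LL)$ has no
obstruction, then a Min-Max decomposition of any input, into polynomially many arc
consistent networks, can be found in polynomial time. If $(M,\LL)$ has an obstruction,
then there are arbitrarily large inputs whose Min-Max decompositions all have
$2^{\Omega(n)}$ networks.
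\end{theorem}

For instance, let $D=\{a,b\}$, $M_{aa}=0$, $M_{ab}=*$, and allow all lists. Then
$(a,b)\rightarrow_{\E}(b,a)$ is an inversion. If $M_{bb}=*$ (independent sets), it is an
obstruction. If $M_{bb}=1$ (split partitions), it is not, as $M$ is not pure. For a larger
example, let $D$ be the disjoint union of two ordered triples $X,Y$, let $M$ be $0$ on
$X\times X$ and $1$ on $Y\times Y$, and let
$$M[X,Y]=\begin{pmatrix} *&*&0\\ *&*&*\\ 1&*&*\end{pmatrix}.$$
A member of a purifying family lies in $X$ or in $Y$. There are no steps within $X$ or
within $Y$, and steps between them preserve the order. So there is no obstruction,
although exact counting is \#P-complete by \cite{goebel}.

The role of purifying families is explained by a standard observation
\cite{full,goebel}.

\begin{lemma}\label{real}
Let $F$ be a simple graph with lists $L(v)$ from a purifying family, and with each edge
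labelled $\E$ or $\N$. Then there is a graph $G$ on $V(F)$ whose list $M$-partitions are
exactly the mappings $f$, with $f(v)\in L(v)$, that take each edge of $F$ into its label.
\end{lemma}

\pf
The pairs labelled $\E$ become edges of $G$, and those labelled $\N$ become non-edges. Any
other pair $uv$ is made an edge just if $M[L(u),L(v)]$ has no $0$. By purity, it then
imposes no constraint.
\qed

\medskip
{\bf Proof of the second part of Theorem \ref{main}:}
Let $P,Q,W$ be the walks of an obstruction. Form a cycle whose lists and labels follow its
pattern three times, with the copies starting at $u_1,u_2,u_3$. Let $S$ be the set of
mappings that respect these lists and labels.

We claim that $S$ is not closed under minimum and maximum for any orderings of the lists.
The concatenations $PQW$ and $QWP$ are in $S$. If their minimum and maximum are in $S$,
then $p_i<q_i$ holds at all positions of the first copy or at none, since $P,Q$ avoid each
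other. So $a,b$ are ordered oppositely at $u_1$ and $u_2$. The same holds for $u_2,u_3$
and for $u_3,u_1$, which is impossible.

Apply Lemma \ref{real} to $t$ disjoint copies of the cycle. The resulting input has
$|S|^t$ list $M$-partitions. By the claim, the solutions of a network in a Min-Max
decomposition project to a proper subset of $S$ on each copy, so there are at most
$(|S|-1)^t$ of them. Hence at least $(|S|/(|S|-1))^t$ networks are needed.
\qed

\medskip
For the first part we need two lemmas on triples of walks. The first is a one-step
relative of the lemma on three congruent walks in \cite{hr}.

\begin{lemma}\label{three}
Let $(a,b)\rightarrow_R(c,d)$ be a step and let $w\in D$.
\begin{enumerate}
\item If $wc\in R$ or $wd\in R$, then $(a,w)\rightarrow_R(c,d)$ or
$(w,b)\rightarrow_R(c,d)$ is a step.
\item Otherwise, $(a,w)\rightarrow_R(c,z)$ and $(w,b)\rightarrow_R(z,d)$ are both steps,
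for every $z$ with $wz\in R$.
\end{enumerate}
\end{lemma}

\pf
In (1) we may assume $ad\notin R$, by symmetry. Then the first alternative holds if
$wd\in R$, and the second if $wd\notin R$. In (2) the missing arcs are $wc$ and $wd$.
\qed

\medskip
Let $\A$ be a set of links with relations $\E,\N$, which is {\em symmetric}, i.e.,
contains $(Y,R,X)$ whenever it contains $(X,R,Y)$. A pair $(a,b)$ in a set $X$ is {\em
invertible over $\A$} if some inversion with links in $\A$ starts with this set and this
pair. In that case $(b,a)$ is invertible too.

\begin{lemma}\label{rigid}
Suppose there is no soft inversion over the symmetric set $\A$.
\begin{enumerate}
\item A step over $\A$ from an invertible pair is not soft, and leads to an invertible
pair.
\item If there is a crossed inversion over $\A$, then there is one, with walks $P,Q,W$,
such that any two distinct elements of $Y_i=\{p_i,q_i,w_i\}$ form an invertible pair in
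$X_i$, and $P,Q,W$ are the only walks through the sets $Y_i$.
\end{enumerate}
\end{lemma}

\pf
For (1), take the step backwards, follow the inversion, and take the step forwards with
both pairs reversed. The result is an inversion containing the step.

For (2), consider patterns over $\A$, closed or not, with walks $p_0,\dots,p_t$ and
$q_0,\dots,q_t$ that avoid each other and form invertible pairs, and a walk
$w_0,\dots,w_t$ from $p_0$ to $q_t$. A crossed inversion is an example. Choose one with
$t$ minimum; by (1), $t\geq 2$. Minimality gives
$$p_{i-1}w_i\notin R_i \quad (1<i\leq t), \qquad w_{i-1}q_i\notin R_i \quad (1\leq i<t).$$
So the pairs $(p_i,w_i)$, $1\leq i\leq t$, form a sequence of steps ending in $(p_t,q_t)$,
and the pairs $(w_i,q_i)$, $0\leq i<t$, form one starting in $(p_0,q_0)$. By (1) all these
pairs are invertible, and no step in these sequences, or in the sequence $(p_i,q_i)$, is
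soft. Thus $p_i,q_i,w_i$ are distinct for $0<i<t$, and the only arcs between consecutive
sets $Y_i$ are those of the three walks.

Now continue from $(p_t,q_t)$ back to $(p_0,q_0)$, and then along an inversion starting
there, letting $W$ follow $Q$. No added step is soft, so we obtain the required crossed
inversion.
\qed

\section{The Algorithm}\label{alg}

The algorithm divides an input into branches by shrinking its lists. Initially, and after
each branching, it deletes list elements that have no neighbour in some other list, for as
long as possible. This does not change the solutions. Branches with an empty list are
discarded, and the others are arc consistent.

For a two-element set $T\subseteq D$, let $V_T$ be the set of vertices whose lists contain
$T$. (In a discarded branch we take $V_T=\emptyset$.) We say $T$ is {\em present} if
$V_T\neq\emptyset$. Let $D_0=\{a:M_{aa}=0\}$ and $D_1=\{a:M_{aa}=1\}$. There are two
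rules.

\medskip\noindent
{\bf Splitting.} Partition one list $L(x)$ into non-empty sets $A,B$, and consider the two
branches $L(x)=A$ and $L(x)=B$, after the deletions. Perform this branching if, for some
$T$ that was present, no vertex belongs to $V_T$ in both branches.

\medskip\noindent
{\bf Separating.} Suppose $T=\{a,b\}$ is present, $a\in D_0$, $b\in D_1$, and all vertices
of $V_T$ have their lists in $D_0\cup D_1$. Branch over all partitions of $V_T$ into a set
$S_0$ with no clique of size $m+1$ and a set $S_1$ with no independent set of size $m+1$.
Restrict the lists in $S_0$ to $D_0$, and those in $S_1$ to $D_1$.

\medskip
Under either rule each solution belongs to exactly one branch. For separating, this is
because the vertices mapped to $D_0$ form at most $m$ independent sets, and those mapped
to $D_1$ form at most $m$ cliques. An arc consistent branch to which neither rule applies
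is {\em settled}.

\begin{lemma}\label{count}
Applying the rules until all branches are settled takes polynomial time.
\end{lemma}

\pf
Let $s=\sum_v|L(v)|$ and $\Phi=\prod_T(1+s|V_T|)$, so that
$1\leq\Phi\leq(1+mn^2)^{m^2}$. Consider a splitting, witnessed by $T$. It decreases $s$ in
both branches, and no factor of $\Phi$ grows. The two new factors for $T$ add up to at
most
$$2+(s-1)|V_T|\leq 1+s|V_T|.$$
So the two new values of $\Phi$ add up to at most the old one. Therefore a tree of
consecutive splittings has at most $(1+mn^2)^{m^2}$ leaves.

Let $r$ be the Ramsey number for cliques and independent sets of size $m+1$. If
$(S_0,S_1)$ and $(S'_0,S'_1)$ are two partitions in the separating rule, then
$S_0\cap S'_1$ and $S_1\cap S'_0$ have fewer than $r$ vertices each. So there are at most
$(n+1)^{2r}$ partitions. The bound holds for every subset of $V_T$, so we can list them by
adding one vertex at a time. Afterwards $T$ is no longer present. Hence any sequence of
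nested branches includes at most $m^2$ separations, and the whole tree has polynomial
size. Each rule can be tested in polynomial time.
\qed

\medskip
A sequence of vertices $v_0,\dots,v_k$ of a network, with consecutive vertices distinct,
will be called a {\em route}. It defines the pattern with links
$(L(v_{i-1}),R_{v_{i-1}v_i},L(v_i))$. An inversion {\em of the network} is an inversion
along a closed route.

\begin{theorem}\label{settled}
If $(M,\LL)$ has no obstruction, then the network of a settled branch has no crossed
inversion.
\end{theorem}

For the rest of this section we assume that there is no obstruction, and fix a settled
branch. By a {\em list} we mean one of its lists. The lists need not form a purifying
family, and we begin by examining how they can fail to.

\begin{lemma}\label{basic}
Let $X,Y$ be lists, possibly equal.
\begin{enumerate}
\item No row or column of $M[X,Y]$ contains both a $0$ and a $1$.
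\item If column $c$ of $M[X,Y]$ contains a $0$ and column $d$ contains a $1$, then
$M_{wc}=M_{wd}=*$ for some $w\in X$.
\end{enumerate}
\end{lemma}

\pf
Let $X=L(x)$ and $Y=L(y)$. As $M$ is symmetric, it is enough to prove (1) for columns.
Suppose $M_{ac}=0$ and $M_{bc}=1$, with $a,b\in X$, $c\in Y$. When the list of $y$ is
$\{c\}$, the neighbours of $y$ lose $a$ and the non-neighbours lose $b$, so $\{a,b\}$ is
not present. Hence $Y\neq\{c\}$, and splitting $Y$ into $\{c\}$ and $Y\setminus\{c\}$
applies, a contradiction.

Suppose (2) fails. Let $A=\{w\in X:M_{wc}=0\}$ and $B=X\setminus A$. By (1), $c\neq d$,
both sets are non-empty, and $M_{wd}=1$ for all $w\in B$. In the branch $L(x)=A$ the
neighbours of $x$ lose $c$, and in the branch $L(x)=B$ the non-neighbours lose $d$. The
vertex $x$ itself cannot keep $\{c,d\}$ in both. So splitting applies with $T=\{c,d\}$.
\qed

\begin{lemma}\label{self}
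For every list $X$, the matrix $M[X,X]$ is pure.
\end{lemma}

\pf
Suppose not. Let $X^0$ and $X^1$ be the sets of rows of $M[X,X]$ containing a $0$ and a
$1$ respectively. They are non-empty and disjoint. By Lemma \ref{basic} and the symmetry
of $M$, all entries between $X^0$ and $X\setminus X^0$ are $*$, and likewise for $X^1$.

\noindent{\bf Case 1.} Some diagonal entry is not $*$, say $M_{aa}=0$.

If some $w\in X\setminus X^0$ had $M_{ww}=*$, then $(a,w)\rightarrow_{\E}(w,a)$ would be
an obstruction on the set $\{a,w\}$. So $X\setminus X^0\subseteq D_1$. In particular there
is an element $b\in X\cap D_1$, and the symmetric argument gives
$X\setminus X^1\subseteq D_0$. Thus $X\subseteq D_0\cup D_1$. This reasoning is valid for
every list containing $\{a,b\}$. So separating applies, a contradiction.

\noindent{\bf Case 2.} All diagonal entries are $*$.

Choose $M_{aa'}=0$ and $M_{bb'}=1$ in $X$. These four elements are distinct, and the other
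entries among them are $*$. Then
$$(a,a')\rightarrow_{\E}(b,a')\rightarrow_{\N}(a',b')\rightarrow_{\E}(a',a)$$
is a soft inversion on the sets $\{a,a'\},\{a',b\},\{a',b'\}$. A $1$ occurs only between
the last two sets, where there is no $0$. So we have an obstruction.
\qed

\begin{lemma}\label{star}
If $X,Y$ are lists and $M[X,Y]$ is not pure, then it has a row of stars and a column of
stars.
\end{lemma}

\pf
By symmetry it suffices to find a row. Let $c$ be a column with the most zeros and $d$ a
column with the most ones, and take $w$ from Lemma \ref{basic}. Suppose row $w$ has an
entry other than $*$, say $M_{wc'}=0$. By the choice of $c$, some $a\in X$ has $M_{ac}=0$
and $M_{ac'}\neq 0$. Choose $b\in X$ with $M_{bd}=1$. By Lemma \ref{basic}, the submatrix
with rows $a,w,b$ and columns $c,c',d$ has diagonal $0,0,1$ and stars elsewhere. Then
$$(a,w)\rightarrow_{\E}(c',c)\rightarrow_{\E}(a,b)\rightarrow_{\N}(d,c')
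\rightarrow_{\E}(w,a)$$
is a soft inversion on the sets $\{a,w\},\{a,b\}\subseteq X$ and
$\{c,c'\},\{c',d\}\subseteq Y$. Between the first two sets and the last two, a $1$ occurs
only in $M[\{a,b\},\{c',d\}]$, which has no $0$. By Lemma \ref{self} the four sets form a
purifying family, and we have an obstruction.
\qed

\medskip
Let $\A$ consist of the links $(X,R,Y)$ where $X,Y$ are lists, $R\in\{\E,\N\}$, and each
element of either list has an $R$-neighbour in the other. This set is symmetric. By arc
consistency, an inversion of the network is an inversion over $\A$.

Say that a pair $(a,b)$ in a list $X$ {\em clashes} with a pair $(c,d)$ in a list $Y$ if
$M[\{a,b\},\{c,d\}]$ is not pure. By Lemma \ref{basic}, this $2\times 2$ matrix then has
$0,1$ on one diagonal and stars on the other. Thus there is a soft step from $(a,b)$ to
one of $(c,d),(d,c)$ for both $\E$ and $\N$, and no step to the other. By Lemma
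\ref{star}, both $(X,\E,Y)$ and $(X,\N,Y)$ are in $\A$. The next lemma is the heart of the
proof.

\begin{lemma}\label{nosoft}
There is no soft inversion over $\A$.
\end{lemma}

\pf
Write a soft inversion as a sequence of pairs $\pi_i=(a_i,b_i)$ in lists $X_i$,
$0\leq i\leq k$, where $\pi_k$ is the reverse $\bar\pi_0$ of $\pi_0$. Extend it by
repeating the pattern, with $\pi_{i+k}=\bar\pi_i$. Any $k$ consecutive steps again form a
soft inversion. Call position $i$ {\em anchored} if an element of $\pi_i$ has a column of
stars in $M[X_{i-1},X_i]$. Choose a soft inversion with $k$ minimum and, subject to this,
with the most anchored positions modulo $k$.

The two-element sets $\{a_i,b_i\}$ do not yield an obstruction, so two of the pairs clash.
By Lemma \ref{self} they are $\pi_i,\pi_j$ with $0<j-i<k$. The clash provides a soft step,
and so one of
$$\pi_i,\pi_j,\pi_{j+1},\dots,\pi_{i+k} \qquad\mbox{and}\qquad
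\pi_i,\pi_{i+1},\dots,\pi_j,\bar\pi_i$$
is a soft inversion over $\A$. Their lengths are $k-(j-i)+1$ and $(j-i)+1$. By minimality,
$i$ and $j$ are consecutive modulo $k$. So we may assume that $\pi_0$ and $\pi_1$ clash
and, exchanging the two walks if necessary, that
$$M_{a_0a_1}=M_{b_0b_1}=*, \qquad M_{b_0a_1}=0, \qquad M_{a_0b_1}=1.$$
In particular, position $1$ is not anchored. Let $w_1\in X_1$ have a column of stars in
$M[X_0,X_1]$. Then
\begin{equation}\label{entry}
\pi_0\rightarrow_{\E}(a_1,w_1) \qquad\mbox{and}\qquad \pi_0\rightarrow_{\N}(w_1,b_1)
\end{equation}
are soft steps over $\A$. By the definition of $\A$, we can extend $w_1$ to a walk
$w_1,\dots,w_k$ along the pattern. Say that this walk {\em joins} at position $i$,
$2\leq i\leq k$, if $w_{i-1}a_i$ or $w_{i-1}b_i$ is in $R_i$. It certainly joins at each
anchored position.

\noindent{\bf Case 1.} The walk joins, for the first time at position $i$.

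Then none of the positions $1,\dots,i-1$ is anchored. By Lemma \ref{three}(2), the pairs
$(a_j,w_j)$, $1\leq j<i$, form a sequence of steps, and so do the pairs $(w_j,b_j)$. By
Lemma \ref{three}(1), one of the two sequences continues by a step to $\pi_i$. Substitute
it for $\pi_1,\dots,\pi_{i-1}$, entering it by the appropriate step of (\ref{entry}). We
obtain a soft inversion on the same sequence of lists. No anchored position was changed,
and position $1$ has become anchored, a contradiction.

\noindent{\bf Case 2.} The walk never joins.

Then no position is anchored. Both sequences of steps reach position $k$, leading from
$(a_1,w_1)$ to $(b_0,w_k)$, and from $(w_1,b_1)$ to $(w_k,a_0)$. By Lemma \ref{basic},
$M_{w_ka_1}\neq 0$ or $M_{w_kb_1}\neq 1$. Accordingly,
$$(b_0,w_k)\rightarrow_{\E}(w_1,a_1) \qquad\mbox{or}\qquad
(w_k,a_0)\rightarrow_{\N}(b_1,w_1)$$
is a soft step over $\A$. It completes one of the sequences to a soft inversion of length
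$k$ whose last position is anchored, again a contradiction.
\qed

\medskip
{\bf Proof of Theorem \ref{settled}:}
By Lemma \ref{nosoft} we may apply Lemma \ref{rigid} to $\A$. An invertible pair clashes
with no pair, since a clash provides a soft step. If the network had a crossed inversion,
Lemma \ref{rigid}(2) would give one over $\A$ in which all pairs within the sets $Y_i$ are
invertible. These sets would form a purifying subfamily of $\LL$, and we would have an
obstruction.
\qed

\section{Ordering the Lists}\label{order}

Together with Lemma \ref{count} and Theorem \ref{settled}, the following result completes
the proof of Theorem \ref{main}.

\begin{theorem}\label{network}
Given a network with no crossed inversion, we can in polynomial time either determine that
it has no solution, or find an arc consistent network with the same solutions and a
Min-Max ordering.
\end{theorem}

\pf
We delete elements without neighbours, and replace relations $R_{uv}$ by
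$R'=R_{uv}\cap(R_{uw}\circ R_{wv})$, for distinct $u,v,w$, until nothing changes. These
operations preserve the solutions. We claim that they create no crossed inversion. This is
clear for deletions. Consider a step $(a,b)\rightarrow_{R'}(c,d)$, say with $ad\notin R'$.
If $ad\notin R_{uv}$, it was a step already. Otherwise $ad\notin R_{uw}\circ R_{wv}$, and
any walks $a,e,c$ and $b,e',d$ along the route $u,w,v$ avoid each other. An arc of $R'$ on
the third walk can follow either route, and the claim follows.

If a list becomes empty, there is no solution. Otherwise let $R_{vv}$ be equality on
$L(v)$. Then $R_{uv}\subseteq R_{uw}\circ R_{wv}$ for all $u,v,w$. By induction, every
closed route at $v$ has a walk from $a$ to $a$, for each $a\in L(v)$. So any inversion
would be crossed, and hence the network has no inversion at all.

As in \cite{hr}, form the graph whose nodes are the triples $(v,a,b)$, with $a\neq b$ in
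$L(v)$, and whose edges are the steps. Reversing all pairs takes each component to a
different component, its dual. Choose one component from each dual pair, and write $a<b$
at $v$ if $(v,a,b)$ is in a chosen component. This makes each list a tournament. Steps
preserve $<$, which is precisely the Min-Max condition. It remains to remove the {\em
cyclic} triples $(a,b,c)$, those with $a<b$, $b<c$, $c<a$.

Let $(a,b,c)$ be cyclic at $u$, and let $R=R_{uv}$. We claim that the neighbourhoods
$R(a),R(b),R(c)$ are all equal or pairwise disjoint. Suppose $R(a)\neq R(b)$. Then there
is a step $(a,b)\rightarrow(a',b')$. By Lemma \ref{three}(1), $R(c)$ contains neither $a'$
nor $b'$, as otherwise $a<c$ or $c<b$. So the three neighbourhoods are distinct. For each
$c'\in R(c)$ we have the steps $(b,c)\rightarrow(b',c')$ and $(c,a)\rightarrow(c',a')$,
and the same argument gives $c'\notin R(a)\cup R(b)$. The claim follows by symmetry. In
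the disjoint case all triples in $R(a)\times R(b)\times R(c)$ are cyclic, since steps
preserve $<$.

Call a triple $(A,B,C)$ of non-empty subsets of a list cyclic if all members of
$A\times B\times C$ are. If one member has disjoint neighbourhoods, then all do, as we see
by changing one coordinate at a time. In that case $(R(A),R(B),R(C))$ is cyclic. The {\em
image} of an element along a route is the set of ends of the walks starting from it. By
induction we obtain the first of the following facts, and the second holds by arc
consistency.

\begin{itemize}
\item If one of the pairs $(a,b),(b,c),(c,a)$ of a cyclic triple can be moved by steps
along a route, then the images of $a,b,c$ form a cyclic triple of sets. In particular they
are disjoint.
\item If two elements have disjoint images along a route, then any two walks starting from
them avoid each other.
\end{itemize}

Fix a cyclic triple $(a,b,c)$ at $v$. Call a closed route at $v$ {\em good} if the images
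of $a,b,c$ are pairwise disjoint. By the two facts, this holds just if the route can move
$(a,b)$ to itself by steps. So reverses and concatenations of good routes are good. Write
$x\sim y$ if some good route has a walk from $x$ to $y$. This is an equivalence on $L(v)$.
Since each closed route has walks from every element to itself, concatenation gives a
single good route along which the image of each element is its whole class.

Let $A,B,C$ be the classes of $a,b,c$. The two facts show that the component of $(v,a,b)$
contains, at $v$, exactly the pairs in $A\times B$, and similarly for $B\times C$ and
$C\times A$. The second fact also shows that an element outside a class compares in the
same way with all members of that class.

Suppose we exchange the component of $(v,a,b)$ for its dual. A triple contained in
$A\cup B$ and meeting both classes is not cyclic, before or after. So the number of cyclic
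three-element subsets of $L(v)$ changes by $|A||B|\,\delta_{AB}$, where
$$\delta_{AB}=\sum_{e\in L(v)\setminus(A\cup B)}\bigl([a<e]-[b<e]\bigr)$$
and brackets denote truth values. Define $\delta_{BC}$ and $\delta_{CA}$ likewise. The
terms with $e\notin A\cup B\cup C$ cancel in the sum, and
$$\delta_{AB}+\delta_{BC}+\delta_{CA}=-|A|-|B|-|C|<0.$$
So one of the three exchanges decreases the number of cyclic subsets at $v$. By the first
fact, every pair in the exchanged component lies in a cyclic triple, so no list that is
already linearly ordered is affected. We can therefore order the lists one at a time, with
at most $m^3$ exchanges for each.
\qed

\section{The Classifications}

In this section and the next, $M$ is any fixed symmetric matrix and $\LL$ any fixed family
closed under subsets.

\begin{theorem}\label{dich}
If $(M,\LL)$ has no obstruction, then MinPART$(M,\LL)$ is solvable in polynomial time.
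Otherwise it is NP-complete, even with costs $0$ and $1$.
\end{theorem}

The {\em partition polytope} of $(G,L)$ is the convex hull of the incidence vectors, in
$\mathbb{R}^{V(G)\times D}$, of the list $M$-partitions. The {\em extension complexity} of
a polytope is the least number of facets of a polytope of which it is an affine image.

\begin{theorem}\label{poly}
If $(M,\LL)$ has no obstruction, then the partition polytopes have extension complexity
polynomial in $n$. Otherwise there are arbitrarily large inputs for which it is
$2^{\Omega(n^{1/4})}$.
\end{theorem}

Call a pattern {\em non-rectangular} if, for some $a,b,c,d$, it has walks from $a$ to $c$,
from $a$ to $d$, and from $b$ to $d$, but none from $b$ to $c$. A {\em derectangularising
sequence} \cite{goebel} is a non-rectangular pattern whose sets form a purifying subfamily
of $\LL$, and in which $R_i$ is the set of star entries of $M[X_{i-1},X_i]$. By purity,
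each $R_i$ is a restriction of $\E$ or $\N$. Let \#BIS be the problem of counting the
independent sets of a bipartite graph.

\begin{theorem}\label{approx}
Consider the problem of counting the list $M$-partitions of inputs with lists in $\LL$.
\begin{enumerate}
\item If there is no derectangularising sequence, it is solvable in polynomial time.
\item If there is such a sequence but no obstruction, it is equivalent to \#BIS under the
approximation-preserving reductions of \cite{dggj}.
\item If there is an obstruction, then approximating it within a factor of two is NP-hard.
\end{enumerate}
\end{theorem}

Part (1) is from Theorem 9 of \cite{goebel}. We prove the other upper bounds now, and the
lower bounds in the next section.

\medskip
{\bf Proof of the upper bounds:}
Consider one network of the decomposition in Theorem \ref{main}. We use the usual
threshold encoding, which represents a mapping $f$ by the variables
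$y_{v,a}=[f(v)\geq a]$, $a\in L(v)$. The $0,1$ vectors that arise are those with
$y_{v,a}=1$ for the least $a$, and $y_{v,b}\leq y_{v,a}$ for $a<b$. Let $\ell_{uv}(a)$ be
the least $R_{uv}$-neighbour of $a$. We claim that $f$ is a solution just if
$$y_{u,a}\leq y_{v,\ell_{uv}(a)} \qquad \mbox{for all } u\neq v \mbox{ and } a\in L(u).$$
If $f$ is a solution and $f(u)\geq a$, then the minimum of $(f(u),f(v))$ and
$(a,\ell_{uv}(a))$ is in $R_{uv}$, so $f(v)\geq\ell_{uv}(a)$. Conversely, if the
inequalities hold and $f(u)=a$, $f(v)=c$, then $(a,c)$ is the maximum of
$(a,\ell_{uv}(a))$ and $(\ell_{vu}(c),c)$, so it is in $R_{uv}$.

Together with $0\leq y\leq 1$, these constraints form a totally unimodular system of
polynomial size, and the incidence vector of $f$ is a linear function of $y$. So we can
minimize the cost in each network by linear programming, and take the best result. The
partition polytope is the convex hull of the linear images of these polytopes. By
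\cite{balas}, the convex hull of $t$ polytopes of extension complexities $s_1,\dots,s_t$
has extension complexity at most $t+\sum s_i$, which here is polynomial.

Finally, the number of list $M$-partitions is a sum of polynomially many terms, each
counting the $0,1$ solutions of a system of implications and fixed values. This counting
problem reduces to \#BIS, preserving approximation, by Theorem 5 of \cite{dggj}.
\qed

\section{The Hardness Claims}

All lower bounds that follow from an obstruction come from one construction.

\begin{lemma}\label{pieces}
Suppose $(M,\LL)$ has an obstruction. Then there is a closed pattern, with relations
$\E,\N$ and with sets forming a purifying subfamily of $\LL$, which can be cut into an odd
number of pieces as follows. The set at each cut has two elements, one of them {\em
marked}, and each piece has a walk from $x$ to $y$ if and only if $x,y$ are not both
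marked.
\end{lemma}

\pf
Let $\A$ consist of all links with relations $\E,\N$ between the sets of the obstruction.

\noindent{\bf Case 1.} There is no soft inversion over $\A$.

Lemma \ref{rigid} gives a closed pattern, on the sets $Y_i$, with exactly three walks:
from $a$ to $b$, from $b$ to $a$, and from $a$ to $a$. We use it as a single piece, and
mark $b$.

\noindent{\bf Case 2.} There is a soft inversion $P,Q$ over $\A$, of length $k$.

Shrink its sets to $\{p_i,q_i\}$, and extend it in both directions by $p_{i+k}=q_i$,
$q_{i+k}=p_i$. A soft step has {\em type} $PQ$ if $p_{i-1}q_i\in R_i$, and type $QP$
otherwise. Shifting by $k$ exchanges the types. Cut just before each soft step whose type
differs from that of the preceding soft step. The pieces alternate in type, so one period
consists of an odd number of them. A piece of type $PQ$ has walks between all choices of
ends, except from its first $q$ to its last $p$. For type $QP$ the exception is from its
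first $p$ to its last $q$. Thus the two pieces at a cut have the same exceptional element,
and we mark it. The marks have period $k$.
\qed

\medskip
Each piece is a derectangularising sequence, so the cases of Theorem \ref{approx} are
disjoint.

Let $h$ be the number of pieces. Given a graph $F$, orient its edges arbitrarily, and
replace each by a path whose lists and labels follow the closed pattern. Call the
resulting labelled graph $F^+$, and turn it into an input by Lemma \ref{real}. The
vertices of $F$ and the other vertices at cuts are the {\em junctions}. With the pieces as
edges, they form the graph $F'$ obtained by subdividing each edge of $F$ exactly $h-1$
times. By Lemma \ref{pieces}, the sets of junctions that receive their marked elements, in
the various list $M$-partitions, are exactly the independent sets of $F'$. Subdividing an
edge twice raises the independence number by one, so
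$$\alpha(F')=\alpha(F)+\frac{h-1}{2}\,|E(F)|.$$

{\bf Proof of the lower bound in Theorem \ref{dich}:}
Give cost one to the unmarked element at each junction, and cost zero to everything else.
The minimum cost is $|V(F')|-\alpha(F')$, which determines $\alpha(F)$. Membership in NP
is clear.
\qed

\medskip
{\bf Proof of the lower bound in Theorem \ref{poly}:}
The partition polytope projects onto the stable set polytope of $F'$. An independent set
contains at most $(h-1)/2$ inner vertices of each subdivided edge, and this number can be
attained just if the two ends are not both in the set. So the face on which all these
bounds are attained projects onto the stable set polytope of $F$. Taking faces and
projections does not increase extension complexity. By \cite{fmptw}, there are graphs $F$
on $\nu$ vertices whose stable set polytopes have extension complexity
$2^{\Omega(\sqrt{\nu})}$, and our input has $O(\nu^2)$ vertices.
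\qed

\medskip
{\bf Proof of the lower bounds in Theorem \ref{approx}:}
We begin with (3), amplifying large independent sets by twins as in \cite{dggj}. Let
$\nu\geq 2$ be the number of vertices of $F^+$, let $t=4\nu$, and let $\alpha=\alpha(F')$.
We construct an input whose number $Z$ of list $M$-partitions satisfies
\begin{equation}\label{bounds}
(2^t-1)^{\alpha}\leq Z\leq 2^{\nu}\,2^{t\alpha}.
\end{equation}
Then $(\log_2 Z)/t$ is within $1/4$ of $\alpha$, and an estimate of $Z$ within a factor of
two determines $\alpha$.

In Case 1 of Lemma \ref{pieces} we have $F'=F$, and the list $M$-partitions correspond
bijectively to the independent sets. So we obtain (\ref{bounds}) by first replacing each
vertex of $F$ with $t$ non-adjacent twins.

In Case 2, let the {\em block} of a junction be its component in the subgraph of $F^+$
formed by the steps that are not soft. Each piece has a soft step, so different junctions
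have different blocks. A block has two possible states, marked and unmarked, according to
the element at its junction. An edge leaving a block is the first or last soft step of a
piece, so the unmarked state is compatible with both elements at the other end. Replace
each block by $t$ copies, join the copies of the ends of each edge between different
blocks, or between a block and another vertex, in all possible ways, and apply Lemma
\ref{real}.

In any list $M$-partition, the junctions with at least one marked copy form an independent
set of $F'$. There are at most $2^{\nu}$ choices for this set and for the elements outside
the blocks, which gives the upper bound in (\ref{bounds}). For the lower bound, take a
solution on $F^+$ with $\alpha$ marked junctions, and use it on all copies. Any marked
copies may then be changed to unmarked. This proves (3).

It remains to reduce \#BIS to the problem in (2). Take a shortest derectangularising
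sequence, with walks $P$ from $a$ to $c$, $W$ from $a$ to $d$, and $Q$ from $b$ to $d$,
and shrink its sets to $\{p_i,w_i,q_i\}$. No inner element is reachable from both $a$ and
$b$. Otherwise, since shorter patterns are rectangular, $b$ would reach $p_i$ and hence
$c$. Similarly, no inner element reaches both $c$ and $d$. So each inner element
determines both ends of any walk through it, and $P,W,Q$ are the only walks.

Given a bipartite graph, assign the list $\{a,b\}$ to one side and $\{c,d\}$ to the other,
replace each edge by a path following this pattern, and apply Lemma \ref{real}. The list
$M$-partitions correspond bijectively to the independent sets, formed by the vertices
mapped to $b$ on the first side and to $c$ on the second.
\qed

\medskip
The symmetry of $M$ is essential in Lemma \ref{self}. We leave open whether minimum cost
matrix partitions of digraphs, where $M$ need not be symmetric, also have a dichotomy.

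\end{document}
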